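\documentclass[a4paper,10pt]{amsart}
\usepackage{amsmath,amssymb,enumitem,hyperref}

\theoremstyle{definition}
\newtheorem{teor}{Theorem}[section]
\newtheorem{main}[teor]{Main Theorem}
\newtheorem{prop}[teor]{Proposition}
\newtheorem{cor}[teor]{Corollary}
\newtheorem{lem}[teor]{Lemma}
\newtheorem{defi}[teor]{Definition}
\newtheorem{ej}[teor]{Example}
\newtheorem{rem}[teor]{Remark}
\newtheorem{Reminder}[teor]{Reminder}

\newcommand\N{\mathbb N}
\newcommand\R{\mathbb R}
\newcommand\C{\mathbb C}
\newcommand\RX{\R[\underline X]}
\newcommand\eps{\varepsilon}
\DeclareMathOperator\rk{rank}
\DeclareMathOperator\ev{ev}
\DeclareMathOperator\lin{span}

\title[Commutators of rank two]{Commutators of rank two in the truncated GNS construction: lower bounds for quadrature}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Let $L$ be a positive semidefinite linear form on the polynomials of degree at most $2d+2$ in $n$ variables. L\'opez Quijorna showed that $L$ has a Gaussian quadrature rule of degree $2d+1$ exactly when its truncated GNS multiplication operators commute. The next case is that all commutators have rank at most two, and then M\"oller's bound asks for at most one more node. We show that this case can be almost as bad as the general one. Whenever $n(d-1)\geq 2d+2$, we construct such a form that has positive quadrature rules of degree $2d+1$, but none with fewer than $(1-20/n)\binom{n+2d+1}{n}$ nodes. By Carath\'eodory's theorem this is optimal up to the factor $1-20/n$. Adding one point evaluation to the form makes its operators commute. We give smaller lower bounds of the same kind for strictly positive weight functions and for two variables. Finally, for every fixed $d\geq2$, with $n$ part of the input, it is NP-hard to decide whether a form with commutators of rank at most two has any positive quadrature rule of degree $2d+1$.
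\end{abstract}

\maketitle

\section{Notation}

We write $\RX_t$ for the real polynomials of degree at most $t$ in $\underline X=(X_1,\dots,X_n)$, and $s_t:=\binom{n+t}{n}$ for the dimension of this space. Evaluation at $a\in\R^n$ is denoted by $\ev_a$. For $\alpha\in\N_0^n$ let $|\alpha|:=\alpha_1+\dots+\alpha_n$, and put
\[
h_k(t):=\#\{\alpha\in\{0,\dots,k-1\}^n : |\alpha|\leq t\}.
\]
For $Z\subseteq\R^n$, let $I_t(Z)$ be the space of all $p\in\RX_t$ vanishing on $Z$. A finite set is \emph{independent in degree $t$} if its evaluations are linearly independent on $\RX_t$.

A \emph{quadrature rule} for a linear form $L$ on $\RX_t$ is a representation $L=\sum_{j=1}^N\lambda_j\ev_{a_j}$, valid on $\RX_t$, with distinct nodes $a_j\in\R^n$ and weights $\lambda_j>0$. The least possible $N$ is $N_t(L)$. If there is no rule, we set $N_t(L):=\infty$.

A form $L\in\RX_{2d+2}^*$ is \emph{positive semidefinite} if $L(p^2)\geq0$ for all $p\in\RX_{d+1}$. Its kernel is $U_L:=\{p\in\RX_{d+1}:L(p^2)=0\}$. As in \cite{LQ}, the \emph{GNS truncation} is the euclidean space
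\[
T_L:=\RX_d/(U_L\cap\RX_d),\qquad \langle\overline p,\overline q\rangle:=L(pq),
\]
and the \emph{truncated multiplication operators} on it are defined by $\langle M_{L,i}\overline p,\overline q\rangle=L(X_ipq)$. They are self-adjoint and depend only on the restriction of $L$ to $\RX_{2d+1}$. We set
\[
\rho(L):=\max\{\rk[A,B] : A,B\in\lin(M_{L,1},\dots,M_{L,n})\}.
\]
This number is even, because the commutators are skew-adjoint.

Finally, $\gamma_d\in\RX_{2d+2}^*$ integrates the homogeneous part of degree $2d+2$ of a polynomial against the standard normal distribution. It vanishes on $\RX_{2d+1}$, and $\gamma_d(p^2)>0$ whenever $\deg p=d+1$.

\section{Introduction}

To recover minimizers from a solution $L$ of Lasserre's relaxation \cite{Las}, one looks for a quadrature rule for $L$. L\'opez Quijorna \cite{LQ} does this by diagonalizing the operators $M_{L,i}$. Extending results of Mysovskikh, Xu, M\"oller \cite{Mol} and Putinar \cite{Put} to positive semidefinite $L\in\RX_{2d+2}^*$, she proves that
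\begin{gather}
N_{2d+1}(L)=\dim T_L\iff\rho(L)=0,\label{gauss}\\
N_{2d+1}(L)\geq\dim T_L+\tfrac12\rho(L).\label{moller}
\end{gather}
See \cite[Corollary 6.4 and Theorem 6.5]{LQ}, applied in suitable linear coordinates. A rule on $\RX_{2d+1}$ with $\dim T_L$ nodes is called \emph{Gaussian}. She also identifies the condition $\rho(L)=0$ with the Hankel property of a modified moment matrix, and derives from it an optimality test that is more general than flatness.

It is natural to hope that the method extends to operators that commute up to small rank. For this, a small value of $\rho(L)$ should make it easy to decide whether a rule exists, and should keep the number of nodes near $\dim T_L$ when one does. For an arbitrary form with a rule, Carath\'eodory's theorem gives only
\begin{equation}\label{cara}
N_{2d+1}(L)\leq s_{2d+1}.
\end{equation}
We show that both hopes fail at the first nonzero value, $\rho(L)=2$.

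\begin{main}\label{main}
Let $2\leq k\leq d$ and $n(k-1)\geq2d+2$. There is a form $L\in\RX_{2d+2}^*$, a positive combination of point evaluations, with
\[
\rho(L)=2,\qquad\dim T_L=h_k(d),\qquad N_{2d}(L)=h_k(2d),\qquad N_{2d+1}(L)=h_k(2d+1).
\]
Moreover, for some $a\in\R^n$ and $\eps>0$, the form $L+\eps\ev_a$ has a Gaussian quadrature rule with $h_k(d)$ nodes. For $k=d$ we have $\dim T_L=s_d-n$ and
\begin{equation}\label{count}
N_{2d+1}(L)=s_{2d+1}-ns_{d+1}+(n+1)\binom n2\geq\Bigl(1-\frac{20}n\Bigr)s_{2d+1}.
\end{equation}
\end{main}

So \eqref{cara} remains asymptotically sharp under the hypothesis $\rho(L)=2$ as $n\to\infty$, uniformly in $d\geq2$. For $d=k=2$ the number of nodes has order $(\dim T_L)^{5/2}$. With $n=20$, for instance, \eqref{moller} gives $212$ nodes and the true number is $21700$. For fixed $n\geq3$ and $k=d\to\infty$, the ratio $N_{2d+1}(L)/\dim T_L$ tends to $2^n-n$.

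The last part of the construction also shows that $\dim T_L+1$ nodes suffice if one weight may be negative. Hence no refinement of \eqref{moller} that remains valid for signed weights can detect this gap.

\begin{ej}
The case $n=6$, $d=k=2$ can be written down explicitly. For $x\in\{0,1\}^6$ consider the point $z=x/(|x|-\frac72)$ and the number $c_z=\bigl||x|-\frac72\bigr|^5$. Let $Z$ be the set of these $64$ points, and let $Y=\{y_1,\dots,y_{22}\}$ consist of those with $|x|\in\{0,2,5\}$. The alternating sum of a quintic over the cube is zero. After the change of variables this reads
\[
\sum_{y\in Y}c_y\ev_y=\sum_{z\in Z\setminus Y}c_z\ev_z\quad\text{on }\RX_5,
\]
and it is the only relation up to scaling. Choose $a\in Z\setminus Y$ and put
\[
L:=\sum_{j=1}^{22}j\,c_{y_j}\ev_{y_j}+\sum_{z\in Z\setminus Y}c_z\ev_z-\tfrac12c_a\ev_a.
\]
Since $Z$ is cut out by quadrics, every rule for $L$ on $\RX_5$ has its nodes in $Z$. Its weights are therefore $(j+1-t)c_{y_j}$ at $y_j$, $(t-\frac12)c_a$ at $a$, and $tc_z$ elsewhere, for some $t\in[\frac12,2]$. At most one of them vanishes, so $N_5(L)=63$. Lemma \ref{onenegative} and Proposition \ref{grid} below give $\dim T_L=22$ and $\rho(L)\leq2$, so \eqref{moller} asks for only $23$ nodes.
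\end{ej}

The forms of the Main Theorem have singular moment matrices. The phenomenon also occurs for weight functions, with the count for degree $2d$.

\begin{teor}\label{weight}
Let $n(d-1)\geq2d+2$. There is a smooth function $W\colon\R^n\to\R_{>0}$, with all moments finite, such that the form $L(p):=\int pW\,dx$ on $\RX_{2d+2}$ satisfies $\dim T_L=s_d$, $\rho(L)\leq2$ and
\[
N_{2d+1}(L)\geq s_{2d}-ns_d+\binom n2.
\]
\end{teor}

The hypothesis of the Main Theorem excludes $n=2$. There, another construction gives the same count $h_d(2d+1)=d^2$.

\begin{teor}\label{plane}
Let $n=2$ and $d\geq3$. There is a positive semidefinite $L\in\RX_{2d+2}^*$ with $\dim T_L=s_d-2$ and $\rho(L)=2$ that has exactly one quadrature rule on $\RX_{2d+1}$. This rule has $d^2$ nodes.
\end{teor}

The last theorem concerns existence. The number $n$ of variables is now part of the input, and the forms used in the proof have singular moment matrices.

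\begin{teor}\label{hard}
Fix $d\geq2$. Given the rational moments of a positive semidefinite $L\in\RX_{2d+2}^*$ with $\rho(L)\leq2$, it is NP-hard to decide whether $L$ has a quadrature rule on $\RX_{2d+1}$.
\end{teor}

It is well known that M\"oller's bound is often not attained. The closest earlier result on rank two that we know is due to Degani, Schiff and Tannor \cite[Theorem 4]{DST}. They find pairs of symmetric matrices with a commutator of rank two that have no commuting symmetric extension by one row and column. At the other extreme, di Dio and Kummer \cite[Section 5]{dDK} use grids and Hilbert functions to obtain forms that need $h_d(2d)$ and $h_d(2d+1)$ nodes, with no condition on commutators. We take from them the idea of confining all nodes to a real complete intersection. What is new is that the same counts occur when $\rho(L)=2$, one point evaluation away from a Gaussian rule. Recently, Curto, El Kouraimi, Idrissi and Zerouali \cite{CEIZ} treated bivariate moment matrices whose rank grows by one in the last step. That hypothesis is stronger than $\rho(L)\leq2$, and we make no claim about it. Forms with a single negative weight on a complete intersection also appear, for a different purpose, in Blekherman's work on sums of squares \cite{Ble}.

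Section \ref{sgns} shows that one negative weight produces commutators of rank at most two. Section \ref{sci} constructs the point sets, and Section \ref{smain} proves Theorems \ref{main} and \ref{weight}. Theorems \ref{plane} and \ref{hard} are proved in Sections \ref{splane} and \ref{shard}. Section \ref{sopt} realizes the examples as optimal solutions of Lasserre relaxations.

\section{The truncated GNS construction with one negative weight}\label{sgns}

\begin{lem}\label{onenegative}
Let $Y\subseteq\R^n$ be independent in degree $d$. Let $L\in\RX_{2d+2}^*$ be positive semidefinite with $U_L\cap\RX_d=I_d(Y)$. Suppose that
\[
L=\sum_{y\in Y}\mu_y\ev_y-\eps\ev_a\quad\text{on }\RX_{2d+1}
\]
for some $a\in\R^n$ and real numbers $\mu_y,\eps$. Then $\dim T_L=|Y|$ and $\rho(L)\leq2$.
\end{lem}

\begin{proof}
Choose $\ell_y\in\RX_d$ with $\ell_y(y')=\delta_{yy'}$ for $y,y'\in Y$. Their classes form a basis of $T_L$. Its Gram matrix is $G=D-\eps vv^T$, where $D$ is diagonal with entries $\mu_y$ and $v_y:=\ell_y(a)$. Hence
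\[
E:=G^{-1}D=I+uv^T,\qquad u:=\eps G^{-1}v.
\]
Since $X_i-a_i$ vanishes at $a$, we have $L((X_i-a_i)\ell_y\ell_{y'})=\delta_{yy'}\mu_y(y_i-a_i)$. So, up to a multiple of the identity, every linear combination of the $M_{L,i}$ has a matrix $E\Delta$ with $\Delta$ diagonal. For two diagonal matrices $\Delta,\Delta'$ we get
\[
[E\Delta,E\Delta']=E(\Delta E\Delta'-\Delta'E\Delta)=E(\Delta uv^T\Delta'-\Delta'uv^T\Delta),
\]
which has rank at most two.
\end{proof}

\section{Complete intersections and forcing sets}\label{sci}

Call a system $q=(q_1,\dots,q_n)$ of complex polynomials of degree $k$ \emph{regular} if the homogenizations have exactly $k^n$ common zeros in complex projective space, all lying in $\C^n$. If $q$ and all these zeros are real, we call the zero set a \emph{real complete intersection of degree $k$}. We use the following classical facts, see \cite{EGH} and \cite[Chapter 5]{GH}.

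\begin{Reminder}\label{ci}
The regular systems form a nonempty Zariski open subset of $(\C[\underline X]_k)^n$. Let $q$ be regular, with zero set $Z$ and Jacobian determinant $J$.
\begin{enumerate}[label=(\roman*)]
\item $J$ has no zero on $Z$.
\item Every polynomial of degree at most $t$ vanishing on $Z$ equals $\sum_ig_iq_i$ with $\deg g_i\leq t-k$. If the data are real, the $g_i$ can be taken real.
\item The restrictions to $Z$ of the polynomials of degree at most $t$ form a space of dimension $h_k(t)$.
\item (Euler--Jacobi) $\sum_{z\in Z}p(z)/J(z)=0$ whenever $\deg p<n(k-1)$.
\end{enumerate}
\end{Reminder}

\begin{defi}
Fix $d$. A subset $Y$ of a finite set $Z\subseteq\R^n$ \emph{forces} $Z$ if every $p\in\RX_{2d+1}$ that is nonnegative on $Z$ and zero on $Y$ is zero on $Z$.
\end{defi}

If $Y$ forces $Z$, then applying the definition to squares gives $I_d(Y)=I_d(Z)$. For a real complete intersection of degree $k$ this implies $|Y|\geq h_k(d)$, and in case of equality $Y$ is independent in degree $d$. The key step is that equality can occur. We achieve it by sending a hyperplane that passes between two layers of a grid to infinity.

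\begin{prop}\label{grid}
Let $k,d\geq2$ and $m:=n(k-1)\geq2d+2$. Put $\Gamma:=\{0,\dots,k-1\}^n$, $\kappa:=d+\frac32$, $\varphi(x):=x/(|x|-\kappa)$ and
\[
K:=\bigl(\{d,d-2,d-4,\dots\}\cup\{m-d+1,m-d+3,\dots\}\bigr)\cap\{0,\dots,m\}.
\]
Then $Z:=\varphi(\Gamma)$ is a real complete intersection of degree $k$. The set $Y:=\{\varphi(x):x\in\Gamma,\ |x|\in K\}$ has $h_k(d)$ points and forces $Z$.
\end{prop}

\begin{proof}
The grid $\Gamma$ is a real complete intersection of degree $k$. The map $\varphi$ is induced by the invertible linear map $(x_0,x)\mapsto(x_1+\dots+x_n-\kappa x_0,x)$, which sends no point of $\Gamma$ to infinity. This proves the first claim.

Let $\Gamma_j:=\{x\in\Gamma:|x|=j\}$. Reflection of the grid gives $|\Gamma_{m-j}|=|\Gamma_j|$. Hence $|Y|=\sum_{j=0}^d|\Gamma_j|=h_k(d)$.

Next we use the symmetrization of Minsky and Papert \cite{MP}. Put $b(x):=\prod_i\binom{k-1}{x_i}$. In a set of $m$ elements, divided into $n$ blocks of size $k-1$, this is the number of subsets with $x_i$ elements in the $i$-th block. Counting nested pairs of subsets gives, for $|\alpha|\leq m$,
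\[
\binom mj^{-1}\sum_{x\in\Gamma_j}b(x)\prod_i\binom{x_i}{\alpha_i}=b(\alpha)\binom m{|\alpha|}^{-1}\binom j{|\alpha|}.
\]
So the $b$-weighted average over $\Gamma_j$ of a polynomial of degree at most $2d+1$ is a polynomial in $j$ of degree at most $2d+1$.

Now let $p\in\RX_{2d+1}$ be nonnegative on $Z$ and zero on $Y$. On $\Gamma$, the function $(|x|-\kappa)^{2d+1}p(\varphi(x))$ is a polynomial of degree at most $2d+1$. Average it over $\Gamma_j$ and multiply by $j-\kappa$. This gives a univariate polynomial $g$ with $\deg g\leq2d+2$, $g(\kappa)=0$ and
\begin{equation}\label{average}
g(j)=(j-\kappa)^{2d+2}\binom mj^{-1}\sum_{x\in\Gamma_j}b(x)p(\varphi(x))\geq0\qquad(j=0,\dots,m).
\end{equation}
Consider the $2d+4$ numbers
\[
0<1<\dots<d+1<\kappa<m-d<\dots<m.
\]
Every second one belongs to $K\cup\{\kappa\}$, where $g$ vanishes. The divided difference of $g$ at these numbers has order $2d+3$, so it is zero. Its coefficients are nonzero and alternate in sign. Thus a positive combination of the remaining values of $g$ is zero. These values are nonnegative, so they vanish too. Hence $g$ has $2d+4$ zeros, and $g=0$. By \eqref{average}, $p$ vanishes on $Z$.
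\end{proof}

A large grid has many short linear relations among its evaluations. We remove them by perturbing the equations. The monodromy argument below is that of Harris's uniform position principle \cite{Har}.

\begin{prop}\label{uniform}
Let $k,d\geq2$ and $n(k-1)\geq2d+2$. There are a real complete intersection $Z$ of degree $k$ and a subset $Y\subseteq Z$ such that:
\begin{enumerate}[label=(\roman*)]
\item $Y$ has $h_k(d)$ points and forces $Z$;
\item for $t\in\{2d,2d+1\}$, every subset of $Z$ with at most $h_k(t)$ points is independent in degree $t$.
\end{enumerate}
\end{prop}

\begin{proof}
Let $q^*$ be a real regular system defining the set of Proposition \ref{grid}. On a small polydisc around $q^*$, the zeros $z_1(q),\dots,z_{k^n}(q)$ are holomorphic in $q$, and they are real for real $q$. We let $Y$ move with them.

For real $q$, the vectors $(p(z_i(q)))_i$ with $p\in\RX_{2d+1}$ form a subspace of $\R^{k^n}$. Its dimension is constant by \ref{ci}(iii), so it depends continuously on $q$. The forcing property says that this subspace misses the compact set of nonnegative vectors that have sum $1$ and vanish at the indices of $Y$. Hence (i) holds for all real $q$ near $q^*$.

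For (ii), let $\mathcal U$ be the connected manifold of all regular systems. Let $\mathcal U_r$ be its covering space consisting of a system together with an ordered $r$-tuple of distinct zeros. The space $\mathcal U_2$ is Zariski open in a vector bundle over the pairs of distinct points of $\C^n$, so it is connected. Thus the monodromy group is doubly transitive on the zeros. It contains a transposition: the systems
\begin{align*}
q_i&=\prod_{j=0}^{k-1}(X_i-j)\qquad(i<n),\\
q_n&=(X_n^2-X_1-\dots-X_{n-1}-\tau)\prod_{j=1}^{k-2}\bigl(X_n-j-\tfrac12\bigr)
\end{align*}
are regular for $|\tau|=\frac18$, and this loop exchanges exactly two zeros. So the group is the full symmetric group, and every $\mathcal U_r$ is connected.

Take $r=h_k(t)$. The tuples that are dependent in degree $t$ form an analytic subset of $\mathcal U_r$. It is proper by \ref{ci}(iii), hence nowhere dense. So for every choice of $r$ indices, some maximal minor of the evaluation matrix of the corresponding points $z_i(q)$ is not identically zero on the polydisc. Multiply these minors over all choices of indices and both values of $t$. The product is a nonzero holomorphic function, so it is nonzero at real points arbitrarily close to $q^*$. At such points both (i) and (ii) hold.
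\end{proof}

\section{Main Theorem}\label{smain}

\begin{proof}[Proof of Main Theorem \ref{main}]
Take $Y\subseteq Z$ from Proposition \ref{uniform}, and let $q$ be a real regular system defining $Z$. Recall that $Y$ is independent in degree $d$ and that $I_d(Y)=I_d(Z)$. Also $Y\neq Z$, because $d<n(k-1)$.

The restrictions to $Z\setminus Y$ of the polynomials in $I_{2d+1}(Y)$ form a subspace that meets the nonnegative orthant only in $0$. By Stiemke's theorem of the alternative, it is orthogonal to a vector with entries $c_z>0$. The form $\sum_zc_z\ev_z$ then vanishes on $I_{2d+1}(Y)$, so
\[
\sum_{z\in Z\setminus Y}c_z\ev_z=\sum_{y\in Y}w_y\ev_y\quad\text{on }\RX_{2d+1}
\]
for some real $w_y$. Applying this to the squares of Lagrange polynomials of $Y$ of degree at most $d$ gives $w_y\geq0$.

Fix $a\in Z\setminus Y$ and put $\eps:=c_a/2$. For $\lambda\in\R^Y$ define
\[
L_\lambda:=\sum_{y\in Y}\lambda_y\ev_y+\sum_{z\in Z\setminus Y}c_z\ev_z-\eps\ev_a\in\RX_{2d+2}^*.
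\]
Then
\begin{equation}\label{signed}
L_\lambda=\sum_{y\in Y}(\lambda_y+w_y)\ev_y-\eps\ev_a\quad\text{on }\RX_{2d+1}.
\end{equation}
For $t\in\{2d,2d+1\}$ and $S\subseteq Z$, let $V_{t,S}\subseteq\RX_t^*$ be the span of the evaluations at the points of $S$. Let $A_{t,S}$ be the set of all $\lambda$ for which the restriction of $L_\lambda$ lies in $V_{t,S}$. It is an affine subspace of $\R^Y$, possibly empty. There are finitely many of these sets. Choose $\lambda\in\R_{>0}^Y$ outside all those that differ from $\R^Y$, and put $L:=L_\lambda$.

By definition, $L$ has a positive weight at every point of $Z$. So it is positive semidefinite, and $U_L\cap\RX_d=I_d(Z)=I_d(Y)$. Lemma \ref{onenegative} gives $\dim T_L=h_k(d)$ and $\rho(L)\leq2$. The form $L+\eps\ev_a$ has the same kernel, so \eqref{signed} gives a Gaussian rule for it with node set $Y$.

Let $t\in\{2d,2d+1\}$. Carath\'eodory's theorem and \ref{ci}(iii) give $N_t(L)\leq h_k(t)$. Suppose that a rule for $L$ on $\RX_t$ has a node set $S$ with $|S|<h_k(t)$. Since $2k\leq t$ and $L(\sum_iq_i^2)=0$, we have $S\subseteq Z$. By the choice of $\lambda$, it follows that $A_{t,S}=\R^Y$. Varying $\lambda$ in \eqref{signed} shows that $\ev_z\in V_{t,S}$ for every $z\in Y\cup\{a\}$. But $S\cup\{z\}$ is independent in degree $t$ by \ref{uniform}(ii), so $z\in S$. Thus $Y\cup\{a\}\subseteq S$.

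Now \eqref{signed} and the rule are two expansions of the same form in the independent evaluations at $S$. They must agree, so the rule has weight $-\eps$ at $a$. This contradiction proves $N_t(L)=h_k(t)$. Since $h_k(2d+1)>h_k(d)$, \eqref{gauss} gives $\rho(L)\neq0$, and hence $\rho(L)=2$.

Finally, inclusion and exclusion gives $h_d(t)=\sum_{0\leq j\leq t/d}(-1)^j\binom njs_{t-jd}$. This yields the formulas for $k=d$. The inequality in \eqref{count} follows from
\[
\frac{s_{d+1}}{s_{2d+1}}=\prod_{i=1}^n\frac{d+1+i}{2d+1+i}\leq\prod_{i=1}^n\frac{3+i}{5+i}=\frac{20}{(n+4)(n+5)}.\qedhere
\]
\end{proof}

\begin{rem}
Every rule for $L+\eps\ev_a$ on $\RX_{2d+1}$, other than the Gaussian rule above, has more than $h_k(2d+1)-h_k(d)$ nodes. Indeed, the difference of the two rules is a nonzero relation on $Z$, so \ref{uniform}(ii) applies.
\end{rem}

\begin{proof}[Proof of Theorem \ref{weight}]
The hypothesis implies $d\geq2$. Keep the notation of the preceding proof with $k=d$, and write $\Lambda$ for the form constructed there. By \ref{ci}, the space $I_d(Y)=I_d(Z)$ has the basis $q_1,\dots,q_n$. Choose $b_1,\dots,b_n\in\R^n$ such that the vectors $q(b_j)$ form a basis of $\R^n$. Then $Y\cup\{b_1,\dots,b_n\}$ has $s_d$ points and is independent in degree $d$. For $\eta>0$ put
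\[
\Lambda_\eta:=\Lambda+\eta\sum_j\ev_{b_j}.
\]
We have $U_{\Lambda_\eta}\cap\RX_d=\{0\}$, so Lemma \ref{onenegative} gives $\dim T_{\Lambda_\eta}=s_d$ and $\rho(\Lambda_\eta)\leq2$.

We claim that $N_{2d}(\Lambda_\eta)\geq h_d(2d)$ for small $\eta$. Write $p^h$ for the homogenization of $p\in\RX_{2d}$ in degree $2d$. If the claim fails, then along a sequence $\eta\to0$ we can write
\[
\Lambda_\eta(p)=\sum_{j=1}^{h_d(2d)-1}\mu_jp^h(\xi_j)\qquad(p\in\RX_{2d})
\]
with $\mu_j\geq0$ and unit vectors $\xi_j\in\R^{n+1}$. The sums $\sum_j\mu_j=\Lambda_\eta((1+\sum_iX_i^2)^d)$ are bounded. A subsequence therefore converges to a representation of $\Lambda$ of the same shape. Take $p=\sum_iq_i^2$ in it. Since $q$ has no zeros at infinity, each $\xi_j$ with $\mu_j>0$ represents a point of $Z$. This contradicts $N_{2d}(\Lambda)=h_d(2d)$. Fix $\eta>0$ for which the claim holds.

Next we show that $\Lambda_\eta(p)>0$ for every nonzero $p\in\RX_{2d+1}$ that is nonnegative on $\R^n$. Such a $p$ has degree at most $2d$. If $\Lambda_\eta(p)=0$, then $p$ and its gradient vanish on $Z$, and $p(b_j)=0$ for all $j$. Write $p=\sum_ig_iq_i$ with $g_i\in\RX_d$. Differentiating and using \ref{ci}(i) gives $g_i\in I_d(Z)$. Hence $p=q^TQq$ for a constant symmetric matrix $Q$. The image of $q\colon\R^n\to\R^n$ contains a neighbourhood of $0$, so $Q\succeq0$. Now $p(b_j)=0$ gives $Qq(b_j)=0$ for all $j$. Thus $Q=0$, a contradiction.

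So $\Lambda_\eta$ is an interior point of the cone in $\RX_{2d+1}^*$ dual to the nonnegative polynomials. This cone is the closed conic hull of the evaluations. The forms $p\mapsto\int pW\,dx$, where $W$ is a nonempty finite positive combination of normal densities, are a dense convex subset of it. A convex set in finite dimension contains the interior of its closure. Hence some such $W$ represents $\Lambda_\eta$ on $\RX_{2d+1}$. This proves the theorem, since $N_{2d+1}\geq N_{2d}$ and $h_d(2d)=s_{2d}-ns_d+\binom n2$.
\end{proof}

\section{Two variables}\label{splane}

In the plane we compute the commutator on the orthogonal complement of $T_L$. This is a form of Gale duality, see \cite{EP}. On the complement we arrange for the inner product to be one of those built from symmetric functions by Koornwinder, which Schmid and Xu \cite{SX} used to obtain Gaussian cubature.

\begin{proof}[Proof of Theorem \ref{plane}]
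Choose real numbers $t_0<\dots<t_d$ and put
\[
Q:=\prod_{i=0}^d(t_i^2-t_iX_1+X_2).
\]
The $d+1$ lines defined by the factors meet in the $\binom{d+1}2$ distinct points $z_{ij}=(t_i+t_j,t_it_j)$, $i<j$, which are critical points of $Q$. The lines enclose $\binom d2$ bounded regions, each containing a local extremum of $Q$. This gives a set $Z$ of $d^2$ critical points. The leading form of $Q$ is squarefree, so the two partial derivatives of $Q$ have no common zero at infinity. By B\'ezout's theorem they form a regular system with zero set $Z$. Its Jacobian $J$ is the Hessian determinant of $Q$. It is nonzero on $Z$, hence positive at the extrema.

Define $\mu(z):=1/J(z)$ at the extrema and $\mu(z_{ij}):=1/J(z_{ij})+c(t_i-t_j)^2$, where $c>0$ is so large that $\mu>0$ on $Z$. Put
\[
L:=\sum_{z\in Z}\frac{\ev_z}{\mu(z)J(z)^2}.
\]
Then $\dim T_L=h_d(d)=s_d-2$. Every rule on $\RX_{2d+1}$ has its nodes in $Z$, because $L(\|\nabla Q\|^2)=0$. Since $h_d(2d+1)=d^2$, the set $Z$ is independent in degree $2d+1$. So the displayed rule is the only one. As $d^2>s_d-2$, we have $\rho(L)\neq0$. It remains to show that $[M_{L,1},M_{L,2}]$ has rank at most two.

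Give $\R^Z$ the inner product $\sum_z\mu(z)f(z)g(z)$. Put $e:=d-3$, and let $P\subseteq\R^Z$ be the restriction of $\RX_e$. The map $\overline p\mapsto p/(\mu J)$ embeds $T_L$ isometrically into $\R^Z$. By \ref{ci}(iv) its image lies in $P^\perp$. It equals $P^\perp$, because $(s_d-2)+s_e=d^2$. Under this identification $M_{L,i}$ is the restriction of $\Pi X_i$ to $P^\perp$, where $\Pi$ is the orthogonal projection onto $P^\perp$. Write $f\wedge g:=f\langle g,\cdot\rangle-g\langle f,\cdot\rangle$. Since multiplication by $X_1$ and by $X_2$ commute on $\R^Z$,
\begin{equation}\label{wedge}
[M_{L,1},M_{L,2}]=\sum_\psi\Pi(X_2\psi)\wedge\Pi(X_1\psi),
\end{equation}
where $\psi$ runs through any orthonormal basis of $P$.

By \ref{ci}(iv) again, the inner product on $P$ is $c\sum_{i<j}(t_i-t_j)^2f(z_{ij})g(z_{ij})$. Let $p_0,\dots,p_d$ be the univariate orthonormal polynomials for the counting measure on $\{t_0,\dots,t_d\}$. The identities
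\[
\psi_{lj}(s+t,st)=\frac{p_l(s)p_j(t)-p_j(s)p_l(t)}{\sqrt c\,(s-t)}\qquad(0\leq j<l\leq e+1)
\]
define polynomials $\psi_{lj}$ of degree $l-1$. By the Cauchy--Binet formula they are an orthonormal basis of $P$. Only those with $l=e+1$ contribute to \eqref{wedge}. Comparing coefficients of $s^e$ shows that the leading form of $\psi_{e+1,j}$, evaluated at $(1,t)$, is $c'p_j(t)$, with $c'$ independent of $j$.

For $g\in\RX_{e+1}$, the vector $\Pi g$ depends only on the homogeneous part $g_{e+1}$ of degree $e+1$. So $\Pi g=\beta(g_{e+1}(1,t))$ for a linear map $\beta\colon\R[t]_{e+1}\to P^\perp$. With the recurrence $tp_j=\alpha_{j+1}p_{j+1}+\alpha'_jp_j+\alpha_jp_{j-1}$, where $p_{-1}=0$, the sum \eqref{wedge} telescopes:
\[
[M_{L,1},M_{L,2}]=(c')^2\sum_{j=0}^e\beta(tp_j)\wedge\beta(p_j)=(c')^2\alpha_{e+1}\,\beta(p_{e+1})\wedge\beta(p_e).
\]
This operator has rank at most two.
\end{proof}

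\section{Deciding whether a quadrature rule exists}\label{shard}

Throughout this section $d\geq2$ is fixed, and $\Delta_r:=\{\alpha\in\N_0^r:|\alpha|\leq d\}$. We first prove a quantitative forcing property for coordinate subspaces.

\begin{lem}\label{newton}
There are constants $C,R\geq d$, depending only on $d$, with the following property. Let $B\subseteq\R^r$ be a union of coordinate subspaces. Let $f$ have degree at most $2d+1$ and be nonnegative on $B\cap[-R,R]^r$. Then
\[
|f(x)|\leq C(1+\|x\|_1)^{2d+1}\sum_{\alpha\in\Delta_r\cap B}f(\alpha)\qquad(x\in B).
\]
\end{lem}

\begin{proof}
We first claim that a polynomial $f\geq0$ on $\R^r$ of degree at most $2e+1$ is zero if it vanishes at all $\alpha\in\N_0^r$ with $|\alpha|\leq e$. We use induction on $r+e$. If $r=0$ or $e=0$, then $f$ is constant and the claim is clear. Otherwise $f$ vanishes on $X_1=0$ by induction. Nonnegativity gives $f=X_1^2g$ with $g\geq0$, and the induction hypothesis for $e-1$ applies to $g(X_1+1,X_2,\dots,X_r)$.

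Consequently there are $C,R\geq d$ such that, for $r\leq2d+1$ and $f\geq0$ on $[-R,R]^r$ of degree at most $2d+1$, all coefficients of $f$ have absolute value at most $C\sum_{\alpha\in\Delta_r}f(\alpha)$. Otherwise, normalized counterexamples for $C=R\to\infty$ would have a limit point contradicting the claim.

Now let $r$ be arbitrary and $x\in B$. A monomial of $f$ that is nonzero at $x$ involves at most $2d+1$ variables, and their coordinate subspace lies in $B$. Restricting $f$ to that subspace bounds the coefficient by $C\sum_{\alpha\in\Delta_r\cap B}f(\alpha)$. Finally, $\sum_{|\alpha|\leq2d+1}|x^\alpha|\leq(1+\|x\|_1)^{2d+1}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{hard}]
We reduce from the NP-complete problem \textsc{Exact Cover} \cite{Karp}: given $A\in\{0,1\}^{\mu\times\nu}$, is there $x\in\{0,1\}^\nu$ with $Ax=\mathbf1$?

\medskip
\emph{Step 1: encoding the instance.} Use coordinates $w=(\xi_0,\eta_0,\theta,\xi,\eta)\in\R^3\times\R^\nu\times\R^\nu$. Let $B$ be the union of coordinate subspaces defined by $\xi_j\eta_j=0$ for $0\leq j\leq\nu$, and put
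\[
\Phi(w):=(\xi_0+\eta_0-\theta-1,\ \xi+\eta-\theta\mathbf1,\ A\xi-\theta\mathbf1)\in\R^{1+\nu+\mu}.
\]
The set $F:=B\cap\Phi^{-1}(0)$ contains $w_0:=(0,1,0,0,0)$ and $w_1:=(1,0,0,0,0)$. These are its only points with $\theta=0$. A point of $F$ with $\theta\neq0$ gives the exact cover $\xi/\theta$. So $F=\{w_0,w_1\}$ if there is no exact cover. If $x$ is an exact cover, then $F$ also contains
\[
w_2:=(0,3,2,2x,2(\mathbf1-x)),\qquad w_3:=(-1,0,-2,-2x,-2(\mathbf1-x)),
\]
and $w_1+w_2+w_3=3w_0$.

\medskip
\emph{Step 2: the nodes.} Add coordinates $v=(v_1,\dots,v_d)$ with $v_i\in\R^{1+\nu+\mu}$, and $u\in\R^d$. Let $n$ be the total number of coordinates, and put
\[
\mathcal X:=\Bigl\{(w,v,u)\in\R^n : w\in B,\ \sum_iv_i=\Phi(w),\ u_iv_i=0\text{ for all }i\Bigr\}.
\]
This set is defined by equations of degree at most two. It contains $F\times\{0\}\times\R^d$, and in particular $a:=(w_1,0,\mathbf1)$.

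For a proper subset $\sigma$ of $[d]:=\{1,\dots,d\}$, let $\mathcal X_\sigma\subseteq\mathcal X$ be defined by $u_i=0$ for $i\notin\sigma$ and $v_i=0$ for $i\in\sigma$. Its \emph{free coordinates} are $w$, the $u_i$ with $i\in\sigma$, and the $v_i$ with $i\notin\sigma$ except for the first such $i$. For the full set we put $\mathcal X_{[d]}:=\{w_0\}\times\{0\}\times\R^d$, with free coordinates $u$. In each case the free coordinates identify $\mathcal X_\sigma$ with a union of coordinate subspaces. The other coordinates are affine functions of the free ones, with coefficients in $\{0,\pm1\}$. Note that a point of $\mathcal X$ whose $u$ has support $\tau\neq[d]$ lies in $\mathcal X_\tau$.

Let $G_\sigma$ consist of the points of $\mathcal X_\sigma$ whose free coordinates are nonnegative integers with sum at most $d$. Let $Y_\sigma\subseteq G_\sigma$ consist of those whose $u$ has support exactly $\sigma$, and put $Y:=\bigcup_\sigma Y_\sigma$. Each $G_\sigma$ has at most $(n+1)^d$ points, all lying in $[-d-1,d+1]^n$.

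The set $Y$ is independent in degree $d$. To see this, let $y\in Y_\sigma$ have free coordinates $\alpha$, and form the product $\prod_j\binom{X_j}{\alpha_j}$ over those coordinates. It has degree at most $d$ and equals $1$ at $y$. If it is nonzero at $y'\in Y_\tau$, then either $\tau\supsetneq\sigma$, or $\tau=\sigma$ and the free coordinates of $y'$ are componentwise at least $\alpha$. Ordering $Y$ by $|\sigma|$ and then by $|\alpha|$ gives a triangular evaluation matrix with unit diagonal.

\medskip
\emph{Step 3: estimates.} Let $\mathcal K\subseteq\mathcal X$ be the compact set of all points of the $\mathcal X_\sigma$ with free coordinates in $[-R,R]$. There is a constant $c$, depending only on $d$, such that every $f\in\RX_{2d+1}$ nonnegative on $\mathcal K$ satisfies
\begin{equation}\label{bound}
|f(x)|\leq n^c(1+\|x\|_1)^{2d+1}\sum_{y\in Y}f(y)\qquad\Bigl(x\in\bigcup_\sigma\mathcal X_\sigma\Bigr).
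\end{equation}
This follows by induction on $|\sigma|$. Lemma \ref{newton} bounds $f$ on $\mathcal X_\sigma$ in terms of its sum over $G_\sigma$. Every point of $G_\sigma\setminus Y_\sigma$ lies in some $\mathcal X_\tau$ with $\tau\subsetneq\sigma$, where the induction hypothesis applies. Each of the $d+1$ levels costs a factor polynomial in $n$.

Applying \eqref{bound} to $p^2$ shows that every $p\in I_d(Y)$ vanishes on all $\mathcal X_\sigma$. It also vanishes at $a$. Indeed, the mixed difference
\[
\sum_{u\in\{0,1\}^d}(-1)^{d-|u|}p(w,0,u)
\]
does not depend on $w$, since $\deg p\leq d$. It equals $0$ for $w=w_0$ and $p(a)$ for $w=w_1$. Hence
\begin{equation}\label{beta}
\ev_a=\sum_{y\in Y}\beta_y\ev_y\quad\text{on }\RX_d
\end{equation}
for a rational vector $\beta$, which can be computed in polynomial time.

Suppose now that an exact cover exists. Let $\mathcal K'$ be $\mathcal K$ together with the points $(w_j,0,u)$ for $j\in\{1,2,3\}$ and $u\in\{\pm1\}^d$. Let $f\in\RX_{2d+1}$ be nonnegative on $\mathcal K'$. The mixed second difference
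\[
g(w):=\sum_{u\in\{-1,0,1\}^d}(-2)^{\#\{i\,:\,u_i=0\}}f(w,0,u)
\]
has degree at most one in $w$. Therefore $g(w_1)+g(w_2)+g(w_3)=3g(w_0)$. The terms on the left with $u\in\{\pm1\}^d$ are nonnegative, and one of them is $f(a)$. All other terms of this identity are multiples of values of $f$ at points of $\bigcup_\sigma\mathcal X_\sigma$ in $[-3,3]^n$. Their number and their coefficients are bounded in terms of $d$. So \eqref{bound} gives
\begin{equation}\label{target}
f(a)\leq n^{c'}\sum_{y\in Y}f(y),
\end{equation}
with an integer $c'\geq0$ depending only on $d$.

\medskip
\emph{Step 4: the form.} For an arbitrary instance, put
\[
\eps:=\frac{n^{-c'}}{1+\|\beta\|_2^2},\qquad\Lambda:=\sum_{y\in Y}\ev_y-\eps\ev_a\in\RX_{2d+2}^*.
\]
By \eqref{beta} and the Cauchy--Schwarz inequality, $\Lambda(p^2)\geq0$ for $p\in\RX_d$, with equality exactly when $p\in I_d(Y)$. For such $p$ we have $p(a)=0$, so $\Lambda(pp')=0$ for all $p'\in\RX_{d+1}$. Split the monomials into those of degree at most $d$ and those of degree $d+1$. The moment matrix of $\Lambda+t\gamma_d$ then has the form
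\[
\begin{pmatrix}G&GW\\W^TG&H+tH_0\end{pmatrix},\qquad G\succeq0,\quad H_0\succ0,
\]
with rational matrices computable in polynomial time. Take $t:=\|H_0^{-1}\|\,\|H-W^TGW\|$, where the norm is the sum of the absolute values of the entries. Then $H+tH_0-W^TGW\succeq0$, so $L:=\Lambda+t\gamma_d$ is positive semidefinite. Lemma \ref{onenegative} gives $\rho(L)\leq2$.

If an exact cover exists, then \eqref{target} shows that $L(f)\geq0$ for all $f\in\RX_{2d+1}$ nonnegative on $\mathcal K'$. The convex cone generated by the evaluations at $\mathcal K'$ is closed, since $\mathcal K'$ is compact and $\ev_x(1)=1$. By separation, it contains the restriction of $L$ to $\RX_{2d+1}$. So $L$ has a quadrature rule there.

Suppose that there is no exact cover. Any rule for $L$ on $\RX_{2d+1}$ has its nodes in $\mathcal X$, because $L$ vanishes on the squares of the defining equations. At a point of $\mathcal X$ with $u_1\cdots u_d\neq0$ we have $v=0$, and so $w\in F=\{w_0,w_1\}$. Hence
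\[
f_0:=\xi_0u_1^2\cdots u_d^2\in\RX_{2d+1}
\]
is nonnegative on $\mathcal X$. But $f_0$ vanishes on $Y$ and $f_0(a)=1$, so $L(f_0)=-\eps<0$. Thus no rule exists.
\end{proof}

\section{Examples in polynomial optimization}\label{sopt}

For unconstrained minimization of $f$, the relaxation $(P_{2e+2})$ minimizes $\Lambda(f)$ over all positive semidefinite $\Lambda\in\RX_{2e+2}^*$ with $\Lambda(1)=1$. An optimal solution has \emph{maximal rank} if no other optimal solution has a moment matrix of larger rank. Flat truncation \cite{Nie} requires in particular that the moment matrices of two consecutive orders have equal rank. Our examples occur among the solutions of maximal rank.

\begin{cor}
Let $d\geq2$ and $n\geq2d+2$. There is a sum of squares $f$ of degree four, with exactly $2^n$ global minimizers, such that:
\begin{enumerate}[label=(\roman*)]
\item $(P_{2d+2})$ has an optimal solution of maximal rank with $\rho=2$ and $N_{2d+1}=\sum_{j\leq2d+1}\binom nj$;
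\item it has another one with $\rho=0$, with a Gaussian rule whose nodes are only $\sum_{j\leq d}\binom nj$ of the minimizers;
\item for $2\leq e\leq n$, no optimal solution of maximal rank of $(P_{2e+2})$ has a flat truncation.
\end{enumerate}
\end{cor}

\begin{proof}
Take $q$, $Z$, $L$, $a$ and $\eps$ from the proof of the Main Theorem with $k=2$, and put $f:=\sum_iq_i^2$. For $e\geq2$ the relaxation $(P_{2e+2})$ has value $0$. Let $\Lambda$ be an optimal solution, so that $q_i\in U_\Lambda$. If $p\in U_\Lambda$ and $\deg p\leq e-1$, then $\Lambda((X_jp)^2)=\Lambda(p\cdot X_j^2p)=0$ by the Cauchy--Schwarz inequality. With \ref{ci}(ii), this gives $I_e(Z)\subseteq U_\Lambda$.

Equality holds if $\Lambda$ is a multiple of $\gamma_e+\sum_{z\in Z}\lambda_z\ev_z$ with all $\lambda_z>0$. So the solutions of maximal rank are exactly those with $U_\Lambda=I_e(Z)$. Normalizing $L+\gamma_d$ and $L+\eps\ev_a+\gamma_d$ gives (i) and (ii). For a solution of maximal rank, the moment matrices of orders $0,\dots,e+1$ have ranks
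\[
h_2(0),\ \dots,\ h_2(e),\ h_2(e)+s_{e+1}-s_e.
\]
These increase strictly when $e\leq n$, which proves (iii).
\end{proof}

Taking $d=2$, the test of \cite[Theorem 7.1]{LQ} succeeds on a solution of maximal rank in degree $6$, while flat truncation fails for all such solutions in every even degree from $6$ to $2n+2$. On the other hand, this successful extraction returns only $1+n+\binom n2$ of the $2^n$ minimizers.

\end{document}
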